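# Optimal High-Probability Regret for Corrupted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the corrupted stochastic bandit problem, an adversary alters the rewards by a total amount $C$ that the learner does not know. Existing regret bounds that hold with probability $1-\delta$ contain the product $\log(1/\delta)\log T$, although the factor $\log T$ is unnecessary when there is no adversary. We determine what this factor should be. If regret may grow with the corruption as $g(C)$, the correct factor is $g^*(T)$, the number of iterations of $g$ needed to reach $T$. We prove upper and lower bounds that match up to absolute constants under mild conditions on $\delta$. In particular, $\log T$ is necessary for a linear dependence on $C$, but it falls to $\log\log T$ for a dependence $C^{1+\varepsilon}$. In the latter case, with $\delta=1/T$, we also find the exact leading constant. Our algorithm adapts the temporary blocking that Vial, Shakkottai, and Srikant introduced to handle malicious agents.

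## 1 Introduction

Stochastic multi-armed bandit (MAB) algorithms save regret by abandoning arms that look bad. This makes them fragile when rewards can be manipulated, as in the following two applications.

1. An advertising platform learns click-through rates while bots temporarily inflate or suppress the clicks of some ads.
2. A review site learns which businesses to recommend while some of its ratings are fake.

In both cases the amount of manipulation is unknown. Each system is also run only once, so its guarantee should hold with high probability.

Let $K$ be the number of arms, $T$ the horizon, and $H=\sum_{i\ge2}1/\Delta_i$ the sum of inverse gaps. Without corruption, regret roughly $H\log(K/\delta)$ is achievable with probability $1-\delta$, uniformly in $T$ [1, 5]. Lykouris, Mirrokni, and Paes Leme [13] introduced the model with unknown total corruption $C$. In that model, Gupta, Koren, and Talwar [6] obtained regret
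$$O\big(KC+H\log(T)\log(K\log(T)/\delta)\big)\tag{1}$$
with probability $1-\delta$. At the usual choice $\delta=1/T$, this is of order $H\log^2T$ even when $C=0$. Expected regret $O(H\log T+C)$ is achievable [16], but to our knowledge every high-probability bound retains the product of logarithms. We settle whether this product is needed.

### 1.1 Our contributions

We study guarantees of the form $R_T\le B+g(C)$ that hold with probability $1-\delta$. We call $B$ the *baseline* and $g$ the *penalty*.

**Lower bound:** Any algorithm with penalty $g$ has baseline $\Omega(H\log(1/\delta)\,g^*(T))$, up to an explicit correction for short horizons (Theorem 1). At $\delta=1/T$, a linear penalty therefore forces $H\log^2T$, and *no polynomial penalty is compatible with baseline $O(\log T)$*.

**Blocking algorithm:** Vial, Shakkottai, and Srikant [14] let an agent that receives a poor recommendation at time $t$ ignore the sender until time $t^\eta$. Honest senders are eventually forgiven, while malicious ones are heard only $O(\log\log T)$ times. We apply this rule to arms. An arm that performs poorly is blocked for a growing period, and is then audited at a few random times.

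**Upper bound:** For every penalty $g$, our algorithm has regret
$$O\Big(g(C)+H\,g^*(T)\log\frac{Kg^*(T)}{\delta}+H\log\log\frac e{\Delta_2}\Big)$$
with probability $1-\delta$, without knowing $C$, $T$, or the gaps (Theorem 2). For linear $g$, this removes the factor $K$ from the first term of (1). For $g(C)\approx C^{1+\varepsilon}$, it replaces the factor $\log T$ by $\varepsilon^{-1}\log\log T$.

**Exact constant:** For Bernoulli rewards, $\delta=1/T$, and penalty $O(C^{1+\varepsilon})$, the optimal baseline is
$$(1+o(1))\,\frac{\log T\,\log\log T}{\log(1+\varepsilon)}\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}$$
(Theorem 3). Thus *the Lai–Robbins cost is paid once for each step of the schedule $t\mapsto t^{1+\varepsilon}$*.

### 1.2 Related Work

The bound in [13] multiplies $C$ by gap-dependent terms, and [6] made the dependence additive. Later work removed the factor $K$ from (1). The bounds in [7, 12] do so at the price of a term proportional to $K/\Delta_2$, and [11] gives additive high-probability bounds for linear bandits. All of these contain a product of two logarithms. Our algorithm takes from [6] the use of randomized phases and of sample sizes set by estimated gaps. However, [6] retests every arm in every phase, and this causes its factor $\log T$.

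Regularization methods obtain a single logarithm in expectation [15, 16]. Markov's inequality turns the bound of [16] into $O((H\log T+C)/\delta)$, which is useful only for fairly large $\delta$.

The closest lower bounds concern best-of-both-worlds learning [3]. Auer and Chiang [2] showed that strong high-probability guarantees against a fully adversarial environment force nearly $\log^2T$ stochastic regret, and [11] extended this to linear bandits. We use their idea of changing an arm during a time window in which it is rarely pulled. Those results constrain adversarial regret, so they do not describe the dependence on a penalty $g$. We fit the windows to $g$, allow general $\delta$, and obtain a sharp constant.

Finally, we mention two less related settings. In [14], from which our main idea comes, recommendations are adversarial but rewards are never altered. In corrupted dynamic pricing, [8] retests a rejected price with decaying probability and incurs $O(C+\log^2T)$ regret for unknown $C$; see [4] for the contextual problem.

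### 1.3 Organization

Section 2 defines the model, and Section 3 gives a general elimination algorithm with blocking. Sections 4 and 5 contain the lower and upper bounds. Section 6 identifies the exact constant, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. We use the model of [6, 13], in which round $t$ proceeds as follows.

1. A reward vector $X_t\in[0,1]^K$ with mean $\mu$ is drawn from a fixed distribution, independently of the past.
2. The adversary sees $X_t$ and the past, and chooses $\tilde X_t\in[0,1]^K$.
3. The learner draws an arm $I_t$ using fresh randomness and observes $\tilde X_t(I_t)$.

Let $c_t=\|\tilde X_t-X_t\|_\infty$. The corruption and the regret are the random variables
$$C=\sum_{t=1}^Tc_t,\qquad R_T=\sum_{t=1}^T\Delta_{I_t}.$$
A *Bernoulli instance* has independent Bernoulli arms, and $\mathrm{kl}$ denotes the Bernoulli relative entropy.

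A *penalty* is a function $g(x)=x\,h(x)$, where $h:[0,\infty)\to[2,\infty)$ is nondecreasing. Writing $g^{(j)}$ for the $j$-fold composition, we define
$$g^*(x)=\min\{j\ge0:g^{(j)}(1)\ge x\}.$$
The main examples are below, with $h$ constant on $[0,1]$.

| $g(x)$ for $x\ge1$ | $g^*(T)$ |
|---|---|
| $Ax$ with $A\ge2$ | $\lceil\log_AT\rceil$ |
| $2x^{1+\varepsilon}$ | $\lceil\log(1+\varepsilon\log_2T)/\log(1+\varepsilon)\rceil$ |
| $x2^x$ | $O(\log^*T)$ |

An algorithm is *$(B,g,\delta)$-robust* on an instance at horizon $T$ if $\mathbb P(R_T\le B+g(C))\ge1-\delta$ for every adversary.

## 3 General algorithm

Algorithm 1 runs in phases $m=1,2,\dots$ of length $N_m=4^m$. It takes a *release rule* $m\mapsto m^+>m$, which we leave unspecified in this section. Define
$$\lambda(a)=8\log\big(4K(a+3)^2/\delta\big).$$

> **Algorithm 1** (elimination with blocking). Set $S_1=\{1,\dots,K\}$. In phase $m$:
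>
> 1. Let $U_m$ be the set of blocked arms with release phase $m$. These arms are *audited*. If $i\in U_m$ has stored radius $r_i$ and this is its $a$-th audit, set $\rho_i=r_i$ and $q_i=\lambda(a)/(r_i^2N_m)$.
> 2. Set $\phi_m=\sqrt{2\lambda(m)|S_m|/N_m}$. For each *active* arm $i\in S_m$, set $\rho_i=\phi_m$ and $q_i=(1-\sum_{j\in U_m}q_j)/|S_m|$.
> 3. In each of the $N_m$ rounds, draw an arm independently from $q$.
> 4. For $i\in S_m\cup U_m$, let $\hat\mu_i$ be its total observed reward in this phase divided by $q_iN_m$, truncated at $1$. Set
> $$d_i=\Big(\max_{j\in S_m}\hat\mu_j-\phi_m\Big)-(\hat\mu_i+\rho_i).$$
> 5. For each such $i$ with $d_i\ge12\rho_i$, block $i$ with release phase $m^+$ and store $r_i=d_i/16$. The other arms of $S_m\cup U_m$ form $S_{m+1}$.

**Pulling active arms:** Active arms share at least half of the probability (Lemma 1). The active arm with the largest estimate is never blocked, so $S_m$ is never empty.

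**Blocking:** In the absence of corruption, $d_i$ is a lower confidence bound on $\Delta_i$. A blocked arm is not pulled before its release phase.

**Auditing:** An audit uses about $\lambda(a)/d_i^2$ pulls, scattered over a whole phase. The adversary cannot predict these pulls, so shifting the estimate by $d_i$ costs corruption of order $d_iN_m$.

## 4 Existing algorithms and lower bound

The rule $m^+=\infty$ gives a form of successive elimination [5]. Its baseline is independent of $T$, but a bounded amount of corruption can remove the best arm forever. The rule $m^+=m+1$ resembles [6] and pays for $\Theta(\log T)$ audits of each arm. The next theorem shows that every algorithm faces this tradeoff.

**Theorem 1.** *Let $\mu$ be a Bernoulli instance with means in $[1/4,1/2]$. For $i\ge2$, obtain $\mu^{(i)}$ from $\mu$ by raising the mean of arm $i$ to $\mu_1+\Delta_i$. Let $\delta\le2^{-9}$ and $L=\log(1/\delta)$. If an algorithm is $(B,g,\delta)$-robust at horizon $T$ on $\mu,\mu^{(2)},\dots,\mu^{(K)}$, then*
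$$B\ge\frac{HL}{2000}\big(g^*(\Delta_2T)-g^*(HL)-6\big).$$

**Remark 1.** The algorithm may know $T$, $\delta$, $g$, and the list of instances. Each $\mu^{(i)}$ has sum of inverse gaps at most $H$ and smallest gap at least $\Delta_2$. Hence the theorem applies to any guarantee that is monotone in $H$ and $1/\Delta_2$.

*Proof sketch.* The full proof is in Appendix C. With corruption of order $x$, the adversary can make $\mu^{(i)}$ look like $\mu$ for $x/\Delta_i$ rounds. A robust learner must then detect the truth by time $O(g(5x)/\Delta_i)$, except with probability $O(\delta)$. So even on $\mu$, it must pull arm $i$ about $L/\Delta_i^2$ times between these two times. Iterating produces order $g^*(T)$ disjoint windows. ∎

## 5 Proposed algorithm and upper bound

We propose the release rule
$$m^+=m+\big\lceil\log_4h(2^m)\big\rceil.\tag{2}$$
An arm blocked at time $t$ is thus audited at a time of order $t\,h(\sqrt t)$. For $g(x)=2x^{1+\varepsilon}$, this is the schedule $t\mapsto t^\eta$ of [14] with $\eta=1+\varepsilon/2$.

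**Remark 2.** The rule does not need $C$. Blocking the best arm at time $t$ requires corruption of order at least $\sqrt t$. Therefore a mistaken block stretches time by a factor of only $O(h(C))$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every penalty $g$, every $\delta\in(0,1)$, every instance, and every adversary, Algorithm 1 with rule (2) satisfies, with probability at least $1-\delta$ and simultaneously for all $T\ge2$,*
$$R_T\le c\,g(C)+cH\Big(g^*(T)\log\frac{Kg^*(T)}\delta+\log\log\frac e{\Delta_2}\Big).$$

**Remark 3.** Replacing $g$ by $cg$ changes $g^*$ by at most a factor $1+\lceil\log_2c\rceil$. Fix an instance as in Theorem 1 and let $T\to\infty$, with
$$\delta\le\frac1{Kg^*(T)},\qquad g^*(\log(1/\delta))=o(g^*(T)).$$
Theorems 1 and 2 then show that the optimal baseline for penalty $cg$ is $\Theta(H\log(1/\delta)g^*(T))$, with absolute constants. At $\delta=1/T$, it is $\Theta(H\log^2T)$ for $g(x)=2x$. It is $\Theta(\varepsilon^{-1}H\log T\log\log T)$ for $g(x)=2x^{1+\varepsilon}$ with $\varepsilon\in(0,1]$.

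**Remark 4.** For fixed small $\delta$, Theorem 1 rules out a bounded baseline under any penalty. Theorem 2 gives an arbitrarily slowly growing baseline if $g$ grows fast enough. In this regime our bounds differ by a factor $O(\log(Kg^*(T)))$, which we do not remove.

*Proof sketch.* The full proof is in Appendices A and B. Regret has three sources.

**Coarse phases:** In these phases the confidence radius is comparable to the gaps of the active arms, or larger. They cost about as much as one run of successive elimination, whatever the horizon.

**Mistaken blocks:** Corruption $C_k$ in phase $k$ shifts the estimates by $O(C_k/N_k)$. By Remark 2, a harmful shift persists only until time $O(h(C)N_k)$. The total damage is $O(h(C)\sum_kC_k)=O(g(C))$.

**Audits:** Each arm is audited at most $2g^*(T)$ times, and an audit of the right size costs $O(\lambda/\Delta_i)$. Oversized audits are charged to the first two sources. ∎

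## 6 Exact constant

Recall the Lai–Robbins constant [9],
$$c_{\rm LR}(\mu)=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$
In this section, instances are Bernoulli with means in $(0,1)$ and a unique best arm, and algorithms may know $T$.

**Theorem 3.** *Fix $\varepsilon>0$. Consider the requirement that, for every instance $\mu$, all sufficiently large $T$, and every adversary,*
$$\mathbb P\big(R_T\le B_T(\mu)+aC^{1+\varepsilon}\big)\ge1-1/T.\tag{3}$$

*(a) Some algorithm satisfies (3) with an absolute constant $a$ and with*
$$\lim_{T\to\infty}\frac{B_T(\mu)}{\log T\log\log T}=\frac{c_{\rm LR}(\mu)}{\log(1+\varepsilon)}\quad\text{for every }\mu.$$

*(b) Suppose an algorithm satisfies (3), where $a$ may depend on $\mu$ and $B_T(\mu)$ is at most polylogarithmic in $T$ for each $\mu$. Then*
$$\liminf_{T\to\infty}\frac{B_T(\mu)}{\log T\log\log T}\ge\frac{c_{\rm LR}(\mu)}{\log(1+\varepsilon)}\quad\text{for every }\mu.$$

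*Proof sketch.* The full proof is in Appendix D. Part (b) sharpens the testing step in Theorem 1. For part (a), we estimate the means once and treat the estimate as an untrusted recommendation. We recheck it on the schedule $t\mapsto t^{1+\varepsilon}$, using Lai–Robbins sample sizes. If a check fails and a larger second check also fails, we switch to Algorithm 1. The pattern of estimating, checking, and falling back follows [10]. ∎

## 7 Conclusion

We showed that high-probability robustness to unknown corruption multiplies the usual cost $H\log(1/\delta)$ by $g^*(T)$. Temporary blocking attains this factor for every penalty $g$. For polynomial penalties, the same schedule attains the exact constant. The exact constant for linear penalties and the gap in Remark 4 remain open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

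[2] P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.

[3] S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.

[4] M. Castiglioni and F. E. Stradi. Decoupling corruption and horizon in robust contextual pricing. arXiv:2607.11210, 2026.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[6] A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

[7] Z. Hu and C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. 2025.

[8] K. Kalupahana, F. E. Stradi, M. Castiglioni, and A. Marchesi. Toward optimal regret in robust pricing: decoupling corruption and time. arXiv:2605.08290, 2026.

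[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[10] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[11] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.

[12] J. Liu, S. Li, and D. Li. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv preprint, 2021.

[13] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[14] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

[15] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

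[16] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Proof of Theorem 2

We say that the arms in $S_m\cup U_m$ are *tested* in phase $m$. Let $C_m$ be the corruption in phase $m$, and set $\kappa_m=2C_m/N_m$. The lemmas below are proved in Appendix B.

**Lemma 1 (Feasibility).** *At the start of phase $m$,*
$$\lambda(m)\sum_{i\notin S_m}r_i^{-2}\le N_m/2.$$
*Consequently $\sum_{i\in U_m}q_i\le1/2$, and every tested arm has $\rho_i\ge8\cdot2^{-m}$.*

**Lemma 2 (Concentration).** *With probability at least $1-\delta$, both of the following hold.*

- *Every arm $i$ tested in any phase $m$ satisfies $|\hat\mu_i-\mu_i|\le\rho_i+\kappa_m$.*
- *For all $i$ and $a$, the $a$-th audit of arm $i$ uses at most $3\lambda(a)/r_i^2$ pulls.*

The rest of the argument is deterministic on this event. Fix $T\ge2$, let $M$ be the phase containing round $T$, and let $J=g^*(T)$. Let $\beta_m$ and $D_m$ be the smallest and largest gaps in $S_m$. We measure recent corruption by
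$$\Gamma_m=\sum_{k<m:\ N_m\le4h(C)N_k}\kappa_k,\qquad F_m=\Gamma_m+\Gamma_{m+1}.$$
Note that $\kappa_m\le\Gamma_{m+1}$. Call phase $m$ *coarse* if $\phi_m>\max\{D_m,\Delta_2\}/300$, and define
$$\Phi=\sum_{m\text{ coarse}}N_m\phi_m,\qquad V=\sum_{m\le M}N_mD_m.$$

**Lemma 3 (Mistaken blocks).** *For $m\le M$ we have $\beta_m\le2\Gamma_m$. Also, $\sum_{m<M}N_mF_m\le14\,g(C)$.*

**Lemma 4 (Coarse phases).** $\Phi=O\big(H\log(K/\delta)+H\log\log(e/\Delta_2)\big)$.

**Lemma 5 (Active arms).** $V=O(1+\Phi+g(C))$.

**Lemma 6 (Audits).** *The audits begun by round $T$ cause regret at most*
$$2400\,HJ\lambda(2J)+O(1+\Phi+g(C)).$$

Every pull is of an active arm or an audited arm, and the pulls of active arms cause regret at most $V$. We have $H\ge1$, $J\ge1$, and $\lambda(2J)=O(\log(KJ/\delta))$. The theorem therefore follows from Lemmas 4–6. ∎

## B Proofs of lemmas for Theorem 2

We use one standard inequality several times. Let $w_t\in[0,1]$ be determined before a coin $Z_t$ with conditional success probability $q$ is tossed. For $\theta>0$, convexity gives
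$$\mathbb E\big[e^{\theta w_tZ_t}\mid\text{past},w_t\big]\le\exp\big((e^\theta-1)qw_t\big).$$
By Ville's inequality, with probability at least $1-e^{-\ell}$, all partial sums satisfy
$$\theta\sum_tw_tZ_t\le(e^\theta-1)\,q\sum_tw_t+\ell.\tag{4}$$

### B.1 Feasibility (proof of Lemma 1)

We have $\lambda(m)\ge8\log128>32$ and
$$\frac{\lambda(m+1)}{\lambda(m)}\le1+\frac{2\log(5/4)}{\log128}\le\frac98.$$
Let $W_m=\sum_{i\notin S_m}r_i^{-2}$, so that $W_1=0$. An arm blocked at the end of phase $m$ stores a radius of at least $3\rho_i/4$. By induction,
$$W_{m+1}\le\frac{16}9\Big(W_m+\frac{|S_m|}{\phi_m^2}\Big)\le\frac{16}9\cdot\frac{N_m}{\lambda(m)}\le\frac{N_{m+1}}{2\lambda(m+1)}.$$
An audit in phase $m$ has index $a\le m$, so the audit probabilities sum to at most $\lambda(m)W_m/N_m\le1/2$. Both active and audited arms satisfy $\rho_i^2\ge2\lambda(m)/N_m\ge64\cdot4^{-m}$. ∎

### B.2 Concentration (proof of Lemma 2)

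Condition on the history at the start of a phase $m$ in which arm $i$ is tested. Let $\ell=\lambda(m)/8$ if $i$ is active, and $\ell=\lambda(a)/8$ if this is its $a$-th audit. Put $n=q_iN_m$. By Lemma 1, $\ell/n\le\rho_i^2/8$.

Within the phase, the variables $1\{I_t=i\}X_t(i)$ are i.i.d. in $[0,1]$ with variance at most $q_i$. By Bernstein's inequality, their sum is within $\sqrt{2n\ell}+2\ell/3$ of $n\mu_i$, except with probability $2e^{-\ell}$. By (4) with $\theta=1$, we have $\sum_t1\{I_t=i\}c_t\le2q_iC_m+\ell$, except with probability $e^{-\ell}$. On these events, if $\rho_i\le1$,
$$|\hat\mu_i-\mu_i|\le\sqrt{\frac{2\ell}n}+\frac{5\ell}{3n}+\kappa_m\le\frac{\rho_i}2+\frac{5\rho_i^2}{24}+\kappa_m\le\rho_i+\kappa_m.$$
If $\rho_i>1$, the same conclusion holds because $\hat\mu_i\in[0,1]$. For an audit, (4) with $w_t=1$ bounds the number of pulls by $2n+\ell\le3n$, except with probability $e^{-\ell}$.

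A union bound over arms, phases, and audit indices gives total failure probability at most $2\delta\sum_{a\ge1}(a+3)^{-2}\le\delta$. ∎

### B.3 Mistaken blocks (proof of Lemma 3)

Let $i$ be tested in phase $m$, and let $j$ be an active arm with the largest estimate. Then $j\in S_{m+1}$, and Lemma 2 gives
$$d_i\le\Delta_i-\Delta_j+2\kappa_m,\tag{5}$$
$$d_i\ge\Delta_i-\beta_m-2\phi_m-2\rho_i-2\kappa_m.\tag{6}$$

Next, suppose an arm tested in phase $k<M$ has $\kappa_k\ge\rho_i/4$. By Lemma 1, $C\ge C_k=\kappa_kN_k/2\ge2^k$. Rule (2) gives $N_{k^+}\le4h(2^k)N_k$. Hence
$$\kappa_k\ge\rho_i/4\quad\Longrightarrow\quad N_{k^+}\le4h(C)N_k.\tag{7}$$

We also have $\beta_{m+1}\le\beta_m+2\kappa_m$. This is clear if an active arm $i$ with gap $\beta_m$ stays active. If it is blocked, then $d_i>0$, and (5) gives $\Delta_j\le\beta_m+2\kappa_m$.

Now fix $m\le M$. If $1\in S_m$, then $\beta_m=0$. Otherwise, let $k<m$ be the last earlier phase in which arm $1$ was tested. It was blocked at the end of that phase, and $m\le k^+$. By (5) in phase $k$,
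$$12\rho_1\le2\kappa_k-\Delta_j.$$
Thus $\beta_{k+1}\le2\kappa_k$, and (7) gives $N_m\le4h(C)N_k$. It follows that $\beta_m\le2\sum_{l=k}^{m-1}\kappa_l\le2\Gamma_m$.

Finally, summing geometric series gives
$$\sum_{m\le M}N_m\Gamma_m\le\sum_{k<M}\kappa_k\cdot\frac43\cdot4h(C)N_k\le\frac{32}3g(C).$$
The sum $\sum_{m<M}N_mF_m$ is at most $5/4$ times this, which is less than or equal to $14g(C)$. ∎

### B.4 Coarse phases (proof of Lemma 4)

A coarse phase satisfies $4^m\le2\cdot300^2K\lambda(m)/\Delta_2^2$. Since $\lambda(m)\le2^m\lambda(1)$, this gives $m=O(\log(K/(\delta\Delta_2)))$. So in every coarse phase,
$$\lambda(m)\le\bar\lambda=O\big(\log(K/\delta)+\log\log(e/\Delta_2)\big).$$

Let $\bar\Delta_i=\max\{\Delta_i,\Delta_2\}$. For each integer power of two $y$, let $k(y)$ be the number of arms with $\bar\Delta_i\le300y$. A coarse phase with $\phi_m\in(y/2,y]$ has $|S_m|\le k(y)$, so
$$N_m=\frac{2\lambda(m)|S_m|}{\phi_m^2}\le\frac{8\bar\lambda k(y)}{y^2}.$$
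Phase lengths grow by a factor $4$, so these phases contribute at most $11\bar\lambda k(y)/y$ to $\Phi$. The lemma follows from
$$\sum_y\frac{k(y)}y\le\sum_{i=1}^K\frac{600}{\bar\Delta_i}\le1200H.\qquad∎$$

### B.5 Active arms (proof of Lemma 5)

Let $m<M$. By (6) and Lemma 3, every arm tested in phase $m$ satisfies
$$\Delta_i\le d_i+2\rho_i+2(\phi_m+F_m).\tag{8}$$

We claim that $D_{m+1}\le30(\phi_m+F_m)$. An arm $i\in S_{m+1}$ was tested in phase $m$ with $d_i<12\rho_i$. Therefore $\Delta_i\le14\rho_i+2(\phi_m+F_m)$. If $i$ was active, then $\rho_i=\phi_m$ and the claim holds for $i$.

Otherwise $\rho_i=r$, where $r$ is the radius stored in a phase $k$ with $k^+=m$. By (5) in that phase, $16r\le\Delta_i+2\kappa_k$. There are two cases.

- If $\kappa_k\le r/2$, then $r\le\Delta_i/15$. Hence $\Delta_i/15\le2(\phi_m+F_m)$.
- If $\kappa_k>r/2$, then (7) applies, because $r$ is at least $3/4$ of the arm's radius in phase $k$. Hence $\kappa_k\le\Gamma_m$ and $14r\le28F_m$.

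Both cases give the claim.

Next, we show that any $y\in\{0\}\cup[\Delta_2,\infty)$ satisfies
$$y\le30(\phi_m+F_m)\quad\Longrightarrow\quad y\le\frac{D_m}9+34\big(\phi_m1\{m\text{ coarse}\}+F_m\big).\tag{9}$$
This is immediate if $y=0$ or $m$ is coarse. Otherwise $30\phi_m\le\max\{D_m,\Delta_2\}/10\le(D_m+y)/10$, and rearranging gives (9).

Apply (9) with $y=D_{m+1}$, multiply by $N_{m+1}=4N_m$, and sum over $m<M$. Using Lemma 3, we obtain
$$V\le4+\frac49V+136\big(\Phi+14g(C)\big).\qquad∎$$

### B.6 Audits (proof of Lemma 6)

Fix an arm. Let $m_0$ be the phase in which it is first blocked, and let $m_1<m_2<\dots$ be its audit phases. The map $m\mapsto m^+$ is increasing, and $2^{m^+}\ge2^m\sqrt{h(2^m)}$. Therefore $2^{m_{a+2}}\ge g(2^{m_a})$, which gives $2^{m_{2J}}\ge T$. A phase $m\ge2$ begins after round $2^m$. So fewer than $2J$ audits of this arm begin by round $T$.

Call an audit of arm $i$ *oversized* if $r_i<\Delta_i/20$. By Lemma 2, any other audit of an arm $i\ge2$ causes regret at most $1200\lambda(2J)/\Delta_i$. These audits account for the first term of the lemma.

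Now consider an oversized audit whose radius $r_i$ was stored in phase $k<M$. In that phase, $d_i=16r_i$ and $\rho_i\le4r_i/3$. By (8),
$$\Delta_i\le\frac{56}3r_i+2(\phi_k+F_k)\le\frac{14}{15}\Delta_i+2(\phi_k+F_k).$$
Thus (9) applies in phase $k$ with $y=\Delta_i$.

The next audit of any arm blocked in phase $k$ has index at most $k+1$. By Lemmas 1 and 2, these audits together use at most $3\lambda(k+1)W_{k+1}\le6N_k$ pulls. The regret from oversized audits is therefore at most
$$\sum_{k<M}6N_k\Big(\frac{D_k}9+34\phi_k1\{k\text{ coarse}\}+34F_k\Big)=O(V+\Phi+g(C)).$$
Lemma 5 completes the proof. ∎

## C Proof of Theorem 1

We first prove a lemma that is also used for Theorem 3. Let $\mu$ be a Bernoulli instance, and let $\xi\in(0,1]$ satisfy $\mu_i':=\mu_1+\xi\Delta_i<1$ for all $i\ge2$. Let $\mu^{(i,\xi)}$ be the instance in which the mean of arm $i$ is raised to $\mu_i'$. Write $L=\log(1/\delta)$.

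**Lemma 7.** *Suppose an algorithm is $(B',g,\delta)$-robust at horizon $T$ on every $\mu^{(i,\xi)}$. Let $p>0$ and the integers $n_i\ge0$ have the following property: any randomized test on $n_i$ coin flips that accepts with probability at most $2\delta$ under bias $\mu_i'$ accepts with probability at most $p$ under bias $\mu_i$. Let*
$$x_0\ge B'+L+1+\max_i\Delta_in_i,\qquad x_{j+1}=2g(5x_j)/\xi,$$
*and let $J_0=|\{j\ge1:x_j\le\Delta_2T\}|$. Then on $\mu$ without corruption, with probability at least $1/2$,*
$$R_T\ge(1-2p)\,J_0\sum_{i\ge2}\Delta_i(n_i+1).$$

*Proof.* Fix $i\ge2$ and $0\le j<J_0$, and put $t_j=\lfloor x_j/\Delta_i\rfloor$. Note that $t_{j+1}\le T$. Let $E_{ij}$ be the event that arm $i$ is pulled at most $n_i$ times in the window $(t_j,t_{j+1}]$.

Consider the following adversary on $\mu^{(i,\xi)}$. In the first $t_j$ rounds, it changes each reward $1$ of arm $i$ to $0$, independently with probability $1-\mu_i/\mu_i'$. Afterwards it does nothing. Then $C$ is binomial with mean at most $2x_j$. By (4), $C\le4x_j+L\le5x_j$ except with probability $\delta$.

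In this instance, every arm other than $i$ has gap at least $\xi\Delta_i$. So on $E_{ij}$,
$$R_T\ge\xi(x_{j+1}-1-x_j-\Delta_in_i)\ge2g(5x_j)-2x_j>B'+g(5x_j),$$
where we used $g(5x_j)\ge10x_j$. By robustness, $E_{ij}$ has probability at most $2\delta$ in this environment.

Compare this environment with the uncorrupted instance $\mu$. The observations in the first $t_j$ rounds have the same law in both, as do the rewards of the other arms. To decide $E_{ij}$, it suffices to simulate the algorithm until it requests pull number $n_i+1$ of arm $i$ in the window, or the window ends. Thus $E_{ij}$ is a randomized test on $n_i$ coin flips, and it has probability at most $p$ under $\mu$.

Give $E_{ij}$ the weight $\Delta_i(n_i+1)$. By Markov's inequality, with probability at least $1/2$ the events that occur carry at most a fraction $2p$ of the total weight. Each event that does not occur contributes at least its weight to $R_T$, and these contributions come from distinct pulls. ∎

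To prove Theorem 1, take $\xi=1$, $B'=B$, and $n_i=\lfloor L/(192\Delta_i^2)\rfloor$. Since $\mu_i'\in[1/4,3/4]$,
$$\mathrm{kl}(\mu_i,\mu_i')\le\frac{(2\Delta_i)^2}{\mu_i'(1-\mu_i')}\le\frac{64}3\Delta_i^2.$$
Suppose a test as in the lemma accepts with probability $P$ under $\mu_i$. The data processing inequality gives
$$P\log\frac1{2\delta}\le n_i\,\mathrm{kl}(\mu_i,\mu_i')+\log2\le\frac{2L}9,$$
where we used $L\ge9\log2$. Since $\log(1/(2\delta))\ge8L/9$, we may take $p=1/4$.

Because $H\ge4$, we may take $x_0=B+HL$. Robustness on $\mu$ with $C=0$ and Lemma 7 now give $b:=B/(HL)\ge J_0/384$.

It remains to bound $J_0$. From $g(x)\ge2x$ we get $x_{j+1}\le g^{(5)}(x_j)$. Hence $x_j<\Delta_2T$ whenever $5j+g^*(x_0)<g^*(\Delta_2T)$, and so
$$5J_0\ge g^*(\Delta_2T)-g^*(x_0)-5.$$
Also, $g^*(x_0)\le g^*(HL)+\lceil\log_2(1+b)\rceil\le g^*(HL)+1+2b$. Combining these inequalities yields $1922\,b\ge g^*(\Delta_2T)-g^*(HL)-6$. ∎

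## D Proof of Theorem 3

Throughout, $L=\log T$. Asymptotic notation refers to $T\to\infty$ with $\mu$ and $\varepsilon$ fixed, uniformly over adversaries.

### D.1 Lower bound (proof of part (b))

Fix a small $\xi>0$. For large $T$, the algorithm is $(B',g,1/T)$-robust on all the instances $\mu^{(i,\xi)}$. Here $B'$ is polylogarithmic in $T$, and $g(x)=a'x\max\{1,x\}^\varepsilon$ for a constant $a'\ge2$.

Take $n_i=\lfloor(1-\xi)L/\mathrm{kl}(\mu_i,\mu_i')\rfloor$. Let $\Lambda_i$ be the log-likelihood ratio of bias $\mu_i$ to bias $\mu_i'$ on $n_i$ flips. A test as in Lemma 7 accepts under $\mu_i$ with probability at most
$$\mathbb P_{\mu_i}\big(\Lambda_i>(1-\xi/2)L\big)+e^{(1-\xi/2)L}\cdot\frac2T.$$
This is $o(1)$ by the weak law of large numbers, so we may take $p=o(1)$.

We may also take $\log x_0=O(\log L)$. Since $\log x_{j+1}=(1+\varepsilon)\log x_j+O(1)$, we have $\log x_j=O((1+\varepsilon)^j\log L)$. Hence $J_0\ge(1-o(1))\log L/\log(1+\varepsilon)$. Lemma 7 and (3) with $C=0$ give
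$$B_T(\mu)\ge(1-o(1))\frac{(1-\xi)L\log L}{\log(1+\varepsilon)}\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_i')}.$$
Let $T\to\infty$ and then $\xi\to0$. ∎

### D.2 Upper bound (proof of part (a))

Define
$$\zeta=(\log L)^{-1/8},\qquad n_0=\lceil L/\zeta^4\rceil,\qquad\tau_j=L^{(1+(1+\varepsilon)^j)/2}.$$
Then $\tau_0=L$ and $\tau_{j+1}=\tau_j^{1+\varepsilon}/L^{\varepsilon/2}$. Let $s$ be the first index with $\tau_s\ge T$, so that $s=(1+o(1))\log L/\log(1+\varepsilon)$.

To *fall back* means to run Algorithm 1 for all remaining rounds, with $\delta=T^{-2}$ and $h(x)=2\max\{1,x\}^\varepsilon$.

> **Algorithm 2.**
>
> 1. Pull each arm $n_0$ times. Let $u_i$ be its observed average, and let $i^*$ maximize $u_i$. If $u_{i^*}-u_i\le13\zeta$ for some $i\ne i^*$, fall back.
> 2. Put $y=u_{i^*}-6\zeta$ and $n_{i^*}=n_0$. For $i\ne i^*$, put $z_i=u_i+5\zeta$ and $n_i=\lceil(1+\zeta)L/\mathrm{kl}(z_i,y)\rceil$.
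> 3. Perform reviews $j=0,\dots,s$ in order, and then pull $i^*$ for all remaining rounds.
>
> In review $j$, one *sample* of arm $i$ is taken as follows. Toss a coin with success probability $q_j=L^{1-\varepsilon/8}/\tau_j$ in each round. Pull $i^*$ on each failure. On the first success, pull $i$ and record the reward.
>
> A review begins with a *screening*, which takes $n_i$ samples of each arm $i$. It passes if, for every $i$, the recorded average is within $4\zeta$ of $u_i$. If it fails, a *confirmation* applies the same test to $n_0$ new samples of each arm. If that also fails, fall back.

Whenever step 2 is reached, $0<z_i<y\le1-6\zeta$ and $y-z_i\ge2\zeta$. Hence
$$8\zeta^2\le\mathrm{kl}(z_i,y)\le\log\frac1{1-y}\le\frac1\zeta,$$
and so $\zeta L\le n_i\le n_0$ for all $i$.

For the analysis, continue the process after round $T$ without corruption. The coins are independent of the rewards, so the uncorrupted values of each arm's samples are i.i.d. We call an average of these values a *clean average*.

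**Good events.** For large $T$, the following hold together with probability at least $1-1/T$.

1. *Every clean average of $n_0$ values, including those in step 1, is within $\zeta$ of its mean.* By Hoeffding's inequality, this fails with probability $O(sT^{-2})$.

2. *Fewer than $k=\lceil2/\zeta^3\rceil$ screenings contain a clean average that is more than $\zeta$ from its mean.* The failure probability is at most $\big(2K(s+1)e^{-2\zeta^3L}\big)^k\le T^{-2}$.

3. *Review $j$ lasts at most $\tau_jL^{\varepsilon/4}$ rounds.* It needs at most $2Kn_0=L^{1+o(1)}$ successes, and about $L^{1+\varepsilon/8}$ are expected in that many rounds. A Chernoff bound gives failure probability at most $T^{-2}$ per review.

4. *If $C\le\tau_j$, then every recorded average in review $j$ is within $\zeta$ of its clean average.* Apply (4) with $\theta=4/\zeta^2$ and $\ell=2L$. Except with probability $T^{-2}$, the total corruption $Y$ of the recorded samples satisfies $\theta Y\le e^\theta q_jC+2L$. Since $e^\theta=L^{o(1)}$, the right side is at most $4L$ when $C\le\tau_j$. Then $Y\le\zeta^2L\le\zeta n_i$ for all $i$.

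5. *If $i^*\ne1$ and $\mu_1\ge y$, then the clean average of arm $1$ exceeds $z_1$ in every screening.* By the Chernoff bound, this fails with probability at most $(s+1)T^{-1-\zeta}=o(1/T)$.

6. *If the algorithm falls back, then the conclusion of Theorem 2 holds for that run.* This fails with probability at most $T^{-2}$.

We work on these events and consider two cases.

**Small corruption ($C\le L$).** By event 1, $|u_i-\mu_i|\le\zeta+L/n_0\le2\zeta$ for all $i$. For large $T$, it follows that $i^*=1$ and that step 1 does not fall back. Since $C\le\tau_j$ for all $j$, events 1 and 4 show that every confirmation passes.

By events 2 and 4, fewer than $k$ confirmations occur. Step 1 and the confirmations therefore cause regret at most
$$kKn_0=O\big(L(\log L)^{7/8}\big)=o(L\log L).$$
We also have $z_i=\mu_i+O(\zeta)$ and $y=\mu_1+O(\zeta)$. So each of the $s+1$ screenings causes regret $(1+o(1))c_{\rm LR}(\mu)L$. The total is the claimed baseline.

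**Large corruption ($C>L$).** Step 1, all samples, and the baseline of the fallback together cause regret $L^{1+o(1)}\le C^{1+\varepsilon}$. The penalty of the fallback is at most $2cC^{1+\varepsilon}$. It remains to bound the time spent on $i^*$ when $i^*\ne1$.

Let $j$ be the first index with $\tau_j\ge C$. Since $L<C\le T$, we have $1\le j\le s$. We show that review $j$, if it is reached, ends in a fallback.

- Suppose its screening passes. Events 1 and 4 give $\mu_{i^*}\ge u_{i^*}-6\zeta=y$, so $\mu_1\ge y$. Event 4 also shows that the clean average of arm $1$ is at most $u_1+5\zeta=z_1$. This contradicts event 5.
- Suppose its confirmation passes. Then $|u_i-\mu_i|\le6\zeta$ for all $i$. Since $u_{i^*}-u_1>13\zeta$, we get $\mu_{i^*}>\mu_1$, which is again a contradiction.

By event 3, reviews $0,\dots,j$ last at most
$$(s+1)\tau_jL^{\varepsilon/4}\le\tau_jL^{\varepsilon/2}=\tau_{j-1}^{1+\varepsilon}<C^{1+\varepsilon}$$
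rounds. Therefore $R_T\le(2c+2)C^{1+\varepsilon}$ in this case, and (3) holds with $a=2c+2$. ∎
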